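# Optimal Coresets for the LASSO Regression Path with Square-Root Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many reweighted rows are needed to preserve the solutions of LASSO regression. For $d$ features, sensitivity sampling gives a coreset of size $\tilde O(d/\epsilon^2)$ and spectral sparsification gives $O(d/\epsilon^2)$. Neither bound drops below $d$, however strong the penalty. Normalize the data so that $\|A\|,\|b\|\le1$, and let $d^{-1/2}\le\lambda\le1/20$. We prove that

$$\Theta\Big(\frac{\sqrt d}{\lambda}+\frac1{\lambda^2}\min\Big\{\frac1{\lambda^2},\frac1{\epsilon^{1/3}}\Big\}\Big)$$

rows are sufficient, and in the worst case necessary, for one coreset to give $(1+\epsilon)$-approximate solutions at every penalty $\mu\ge\lambda$. We also obtain matching bounds for all smaller $\lambda$. No logarithmic factors are hidden. With $O(d/\epsilon^2)$ rows, the same construction preserves the objective at every point within $1\pm\epsilon$, and its solutions have relative error only $O(\epsilon^6/(\lambda^2d)^3)$. The proof replaces the data by sparse reweightings in geometrically shrinking portions, while tracking the features that may become active.

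## 1 INTRODUCTION

The LASSO (Tibshirani, 1996) fits a sparse linear model by adding an $\ell_1$ penalty to least squares. The right penalty is rarely known in advance, so a small summary of the data should serve a whole range of penalties.

**LASSO Regression Problem.** Let $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. A *weighting* is a nonnegative diagonal $n\times n$ matrix $W$, and its *size* is its number of nonzero entries. Put

$$\|v\|_W^2=v^\top Wv,\qquad F^W_\mu(x)=\|b-Ax\|_W^2+\mu\|x\|_1 .$$

The LASSO minimizes $F_\mu=F^I_\mu$, whose optimal value is $\mathrm{OPT}_\mu$. We assume $\|A\|\le1$ in spectral norm and $\|b\|\le1$. For general data, this amounts to measuring $\mu$ in units of $\|A\|\|b\|$.

**Coresets for LASSO.** We consider two guarantees.

- $W$ is a *strong $\epsilon$-coreset* if $F^W_\mu(x)\in(1\pm\epsilon)F_\mu(x)$ for all $x$ and all $\mu>0$.
- $W$ is an *$(\epsilon,\lambda)$-path coreset* if, for every $\mu\ge\lambda$, every minimizer $\tilde x$ of $F^W_\mu$ satisfies $F_\mu(\tilde x)\le(1+\epsilon)\mathrm{OPT}_\mu$.

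For $\epsilon\le1/3$, the first guarantee implies the second with error $3\epsilon$.

Our starting point is Theorem 7 of Anonymous (n.d.). It gives, with probability $1-\delta$, a strong coreset of size

$$\tilde O\big(\epsilon^{-2}d\,(\log^3d\cdot\min\{1,\log d/\lambda^2\}+\log(1/\delta))\big).$$

Applying the sparsifier of Batson et al. (2012) to $[A\ b]$, as Boutsidis et al. (2013) do, gives $O(d/\epsilon^2)$ rows. The penalty cannot reduce this further. Letting $\|x\|\to\infty$ shows that a strong coreset is a subspace embedding for $A$ (Chhaya et al., 2020), and such embeddings can need $\Omega(d/\epsilon^2)$ rows for large $d$ (Srivastava & Trevisan, 2018). Any real gain from the penalty must therefore appear in the quality of the solutions. We determine this gain up to constant factors.

### 1.1 Our Contribution

For $\lambda\in(0,1]$, define

$$k=\min\{d,\lambda^{-2}\},\qquad L=1+\log_2\frac1{\lambda\sqrt k}.$$

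Thus $L=1$ whenever $\lambda\ge d^{-1/2}$. For $d\ge5$, $\lambda\le1/20$ and $0\le\epsilon\le1$, we show that the worst-case size of an $(\epsilon,\lambda)$-path coreset is

$$\Theta\Big(\sqrt{dk}+k\min\big\{k,\ \epsilon^{-1},\ (L^2/\epsilon)^{1/3}\big\}\Big).\tag{1}$$

In the upper bound, $\sqrt{dk}$ can be replaced by $\|A\|_F\sqrt k$. The construction can also embed any prescribed subspace, so it includes the strong guarantee as a special case. For $\lambda\ge d^{-1/2}$ the comparison is as follows.

| Construction | Rows | Objective error at all $x$ | Solution error for all $\mu\ge\lambda$ |
|---|---|---|---|
| Anonymous (n.d.) | $\tilde O(d/\epsilon^2)$ | $\epsilon$ | $O(\epsilon)$ as stated |
| Batson et al. (2012), with a standard perturbation argument | $O(d/\epsilon^2)$ | $\epsilon$ | $O(\epsilon^2)$ |
| Corollary 6(b) | $O(d/\epsilon^2)$ | $\epsilon$ | $O(\epsilon^6/(\lambda^2d)^3)$ |
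| Corollary 6(a) | $O(\sqrt d/\lambda+\lambda^{-2}\epsilon^{-1/3})$ | no guarantee | $\epsilon$ |

The $O(d/\epsilon)$ upper bound contained in (1) is the standard one from the second row. The square-root dependence on $d$, the cube-root dependence on $1/\epsilon$ and the matching lower bounds are, to our knowledge, new.

The construction runs in polynomial time, but it solves many LASSO problems. It is a result about compression, and we do not claim a faster solver.

### 1.2 Other Related Work

Under the same normalization, Mai et al. (2023) give oblivious LASSO sketches with $O(\log d/(\lambda\epsilon)^2)$ rows. These sketches mix rows. By (1), selecting rows requires a polynomial dependence on $d$. For unregularized least squares, $O(d/\epsilon)$ rows can be selected without seeing $b$ (Chen & Price, 2019), and Hanneke et al. (2025) study selection with full knowledge of the data. Alishahi et al. (2026) give dimension-free sampling bounds for regularized Lipschitz classification losses. Mairal & Yu (2012) approximate the LASSO path by $O(1/\sqrt\epsilon)$ segments, which is a different type of summary.

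Lemma 8 of Anonymous (n.d.) states a lower bound of $\Omega(d\log d/\epsilon^2)$ for small $\lambda$. Its argument treats the selected rows as independent of the data. The bound cannot extend to data-dependent weightings, since $O(d/\epsilon^2)$ rows suffice. Our lower bounds cover every weighting.

Sparsification by repeated partial coloring is due to Reis & Rothvoss (2020). Jambulapati et al. (2024) developed it further, and Lau et al. (2025) incorporated exact linear constraints. Our $\ell_\infty$ estimate extends Spencer's (1985) partial coloring bound in the Komlós setting from one vector to a curve. Discarding features with slack in the optimality conditions is the idea behind safe screening (El Ghaoui et al., 2012). Our shrinking rounds were inspired by the golfing scheme of Gross (2011).

## 2 PRELIMINARIES

We write $A_j$ for column $j$ and $A_{i:}$ for row $i$, and we set $f=\|A\|_F\le\sqrt d$. The letter $C$ denotes absolute constants that may change between occurrences. None of them depends on the constant $C_0$ below, which is chosen last.

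**Optimality conditions.** For a weighting $\Omega$ and a vector $x$, let $r=b-Ax$ be the *residual* and $c=2A^\top\Omega r$ the *correlation vector*. Then $x$ minimizes $F^\Omega_\mu$ exactly when $\|c\|_\infty\le\mu$ and $c^\top x=\mu\|x\|_1$. In particular, $|c_j|<\mu$ forces $x_j=0$.

Let $x$ be such a minimizer, let $\Omega'=\Omega+E$ be another weighting, and put $h=x'-x$. Expanding the square gives

$$F^{\Omega'}_\mu(x')-F^{\Omega'}_\mu(x)=\|Ah\|_{\Omega'}^2-2r^\top EAh+\big(\mu\|x'\|_1-c^\top x'\big).\tag{2}$$

The last bracket is at least $\sum_j(\mu-|c_j|)|x'_j|\ge0$.

**Tools.** Let $\gamma$ be the standard Gaussian measure. We use three published results.

**(T1)** (Royen, 2014.) Closed symmetric convex sets satisfy $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$.

**(T2)** (Reis & Rothvoss, 2023, Theorem 6.) For every $a>0$ there is a constant $C_a$ with the following property. Let $\mathcal K\subseteq\mathbb R^N$ be symmetric and convex with $\gamma(\mathcal K)\ge e^{-aN}$, and let $\mathcal H$ be a subspace of dimension at least $N/2$. A randomized polynomial-time algorithm finds $x\in C_a\mathcal K\cap\mathcal H\cap[-1,1]^N$ with at least $N/4$ coordinates in $\{\pm1\}$.

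**(T3)** (Kyng et al., 2020, Theorem 1.4 for Bernoulli variables.) For vectors $u_1,\dots,u_N$ and $y\in[0,1]^N$, some $\xi\in\{0,1\}^N$ satisfies

$$\Big\|\sum_i(\xi_i-y_i)u_iu_i^\top\Big\|\le2\max_i\|u_i\|\cdot\Big\|\sum_iu_iu_i^\top\Big\|^{1/2}.$$

## 3 ROW SELECTION FOR LASSO REGRESSION

Only $O(k)$ features come close to being active along the path. We need a subspace embedding for these features, while for the others we only need to keep the correlations below the penalty. The following lemma meets both requirements at once. Part (iv) is the source of the square root. (The proof is in Appendix A.)

**Lemma 1.** *Let $m>0$ be real, and suppose we are given:*

- *at most $m$ pairs $(u,z)$ of vectors in $\mathbb R^n$;*
- *matrices $U_1,\dots,U_4$ with $n$ rows, $\|U_a\|\le1$ and $\tau_a=\|U_a\|_F^2$;*
- *a finite set $\mathcal N\subseteq\{U_2y:\|y\|\le1\}$;*
- *finitely many matrices $B_\ell$ with $n$ rows, each with a polygonal curve $\Gamma_\ell\subset\mathbb R^n$ that starts at $0$ and has length at most $1$.*

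*Put $\beta=\sum_\ell\|B_\ell\|_F$. There is a weighting $W$ of size at most $24m$ such that $X=W-I$ satisfies:*

*(i) $u^\top Xz=0$ for every given pair;*

*(ii) $\|U_a^\top XU_a\|\le C(\sqrt{\tau_a/m}+\tau_a/m)$ for each $a$;*

*(iii) $\|U_1^\top Xv\|^2\le C\frac{\tau_1}m\big(1+\frac{\tau_2}m\big)\log\big(2+\frac{|\mathcal N|}m\big)$ for all $v\in\mathcal N$;*

*(iv) $\|B_\ell^\top Xv\|_\infty\le C\beta/m$ for all $\ell$ and all $v\in\Gamma_\ell$.*

The difficulty is that reweighting moves the solution. This movement may activate a feature whose informative rows have already been discarded. We therefore replace only half of the remaining full-data weight in each round, so that a newly relevant feature can still be embedded in the next round.

**Scales.** Let $\mu_\ell=2^\ell\lambda$ for $0\le\ell\le\ell_*=\lceil\log_2(8/\lambda)\rceil$. Call $\ell$ *sparse* if $\mu_\ell^{-2}\le d$, and *dense* otherwise. There are at most $6kL$ scales, and at most $L$ of them are dense. Dense scales occur only when $k=d$. Moreover,

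$$\sum_{\ell\text{ sparse}}\mu_\ell^{-2}\le\tfrac43k,\qquad\sum_{\ell\text{ sparse}}\mu_\ell^{-1}\le2\sqrt k.\tag{3}$$

Given a budget $m$, let $\mathcal G_\ell$ consist of $\lceil m^6\rceil+1$ equally spaced points from $\mu_\ell$ to $2\mu_\ell$. Put

$$\rho=2^{-1/100},\qquad m_t=\rho^tm,\qquad\sigma_t=(1-\rho)\rho^t/16.$$

For the weighting $\Omega_t$ of round $t$ and a grid point $\mu$, fix a minimizer $x_t$ of $F^{\Omega_t}_\mu$. Its residual and correlation vector are $r_t$ and $c_t$. We usually suppress their dependence on $\mu$.

---

**Algorithm 1** LASSO-Peel

**Input:** $A$, $b$, $\lambda$, a budget $m$, and a subspace $Y\subseteq\mathbb R^n$ of dimension $s$
**Output:** a weighting $W$

1. Set $\Omega_0=I$.
2. For dense $\ell$, set $J_{\ell,0}=[d]$. For sparse $\ell$, set $J_{\ell,0}=\{j:\max_{\mathcal G_\ell}|c_{0,j}|>\mu_\ell/4\}$.
3. For $t=0,1,\dots$, while $m_t\ge1$:
   - Obtain $W_t$ from Lemma 1 with budget $m_t$ and the inputs listed in Appendix B.2.
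   - Set $E_t=2^{-t-1}(W_t-I)$ and $\Omega_{t+1}=\Omega_t+E_t$.
   - Set $J_{\ell,t+1}=J_{\ell,t}\cup\{j:\max_{\mathcal G_\ell}|A_j^\top\Omega_{t+1}(r_{t+1}-r_t)|>\sigma_t\mu_\ell\}$.
4. Return $W=\sum_t2^{-t-1}W_t$.

---

For the analysis we continue the rounds forever. Lemma 1 returns $W_t=0$ once $m_t<1$, so

$$\Omega_t=2^{-t}I+\sum_{i<t}2^{-i-1}W_i\ \longrightarrow\ W,\qquad\Omega_{t+1}\succeq\tfrac12\Omega_t.\tag{4}$$

The size of $W$ is at most $24m/(1-\rho)=O(m)$.

### 3.1 Approximation Error Analysis

The *polygon* of a vector-valued function $v$ on $\mathcal G_\ell$ starts at $0$ and visits the values of $v$ in order of increasing $\mu$. We write $\operatorname{len}_\Omega(v)$ for its length in $\|\cdot\|_\Omega$. The next two lemmas show that the residual polygon is short, and that a short polygon has few large coordinates. (Their proofs are in Appendix B.1.)

**Lemma 2.** *Let $\nu\le\mu$, and let $x,x'$ minimize $F^\Omega_\nu,F^\Omega_\mu$ with residuals $r,r'$. Then $\|x'\|_1\le\|x\|_1$ and*

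$$2\|r-r'\|_\Omega^2\le(\mu-\nu)(\|x\|_1-\|x'\|_1).$$

*Consequently, the optimal residuals on $\mathcal G_\ell$ satisfy $\operatorname{len}_\Omega(r)\le2(\min F^\Omega_{\mu_\ell})^{1/2}$.*

**Lemma 3.** *Every function $v:\mathcal G_\ell\to\mathbb R^d$ satisfies $\sum_j\max_\mu v_j(\mu)^2\le2\operatorname{len}_I(v)\max_\mu\|v(\mu)\|$.*

The function $c_0$ has norm at most $2$ and length at most $4$. Hence $|J_{\ell,0}|\le256\mu_\ell^{-2}$ on sparse scales.

To follow the later rounds, define

$$\alpha=\sqrt{k/m},\qquad\theta=kL/m,\qquad o_\ell=\mathrm{OPT}_{\mu_\ell}^{1/2}\le1,$$

and let $V_t$ be the span of $b$ and the columns indexed by $\bigcup_\ell J_{\ell,t}$. (Lemma 4 is proved in Appendix B.2.)

**Lemma 4.** *Assume $b\ne0$, $m\ge C_0(f\sqrt k+k+s)$ and $m\ge kL$. Put $\zeta_t=C\alpha\theta\,2^{-0.7t}o_\ell$ and $\Phi=C(1+f^2/m)$. For all $t$, $\ell$ and $\mu\in\mathcal G_\ell$, we have $\|A^\top\Omega_tA\|\le\Phi$ and:*

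*(A) $|c_{t,j}|\le(\frac12-\frac14\rho^t)\mu_\ell$ for $j\notin J_{\ell,t}$;*

*(B) $|u^\top E_tv|\le C\alpha2^{-t/5}\|u\|_{\Omega_t}\|v\|_{\Omega_t}$ for $u,v\in V_t$, and likewise on $Y$ with $\sqrt{s/m}$ in place of $\alpha$;*

*(C) $|r_t^\top E_tAh|\le\zeta_t\|Ah\|_{\Omega_t}+\sigma_t\mu\sum_{j\notin J_{\ell,t}}|h_j|$ for all $h\in\mathbb R^d$;*

*(D) $\|r_{t+1}-r_t\|_{\Omega_{t+1}}\le3\zeta_t$;*

*(E) $|J_{\ell,t+1}\setminus J_{\ell,t}|\le2^{-t/2}\mu_\ell^{-2}$.*

Converting (D) to the Euclidean norm costs a factor $2^{(t+1)/2}$. The decay of $\zeta_t$ is faster, so the total movement is summable. This leads to the main result. (The proof is in Appendix B.3.)

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $\|A\|,\|b\|\le1$ and $\lambda\in(0,1]$. Let $Y\subseteq\mathbb R^n$ be a subspace of dimension $s$, and let $m\ge C_0(\|A\|_F\sqrt k+k+s)$. Then some weighting $W$ of size $O(m)$ satisfies all of the following:*

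*(a) $\|v\|_W^2\in(1\pm C\sqrt{s/m})\|v\|^2$ for all $v\in Y$.*

*(b) $W$ is an $(\epsilon,\lambda)$-path coreset with*

$$\epsilon=C\,\frac km\min\Big\{1,\Big(\frac{kL}m\Big)^2\Big\}.$$

*(c) If $m\ge C_0k^2$, then $F^W_\mu$ and $F_\mu$ have the same minimizers for every $\mu\ge\lambda$.*

*A randomized algorithm finds $W$ in time polynomial in $n,d,m$ and $\log(2/\lambda)$, in the real-arithmetic model with convex programs solved exactly.*

Taking $Y=\{0\}$ gives the first statement below. Taking $Y$ to be the column space of $[A\ b]$ gives the second.

**Corollary 6.** *(a) For $\epsilon\in[0,1]$, there is an $(\epsilon,\lambda)$-path coreset of size*

$$O\big(\|A\|_F\sqrt k+k\min\{k,\epsilon^{-1},(L^2/\epsilon)^{1/3}\}\big).$$

*(b) For $\epsilon\in(0,1)$, there is a strong $\epsilon$-coreset of size $O(d/\epsilon^2)$ that is also an $(\epsilon',\lambda)$-path coreset with*

$$\epsilon'=O\big(\min\{\epsilon^2k/d,\ L^2(\epsilon^2k/d)^3\}\big).$$

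The size in (a) is optimal. (The proof is in Appendix B.4.)

**Theorem 7.** *Let $d\ge5$, $0<\lambda\le1/20$ and $\epsilon\in[0,1]$. Some instance with $d$ features and $\|A\|,\|b\|\le1$ forces every $(\epsilon,\lambda)$-path coreset to have size*

$$\Omega\big(\sqrt{dk}+k\min\{k,\epsilon^{-1},(L^2/\epsilon)^{1/3}\}\big).$$

*In the worst case, $\Omega(\sqrt{dk})$ rows are needed even for a $2$-approximation at the single penalty $\lambda$.*

## 4 CONCLUSION

The $\ell_1$ penalty does not reduce the number of rows needed to approximate the objective everywhere. It does reduce the number needed to preserve the solution path, and (1) gives that number up to constants. For $\lambda\ge d^{-1/2}$, the dimension enters through a square root and the accuracy through a cube root. We leave open whether nearly the same size can be achieved by independent sampling with cheaply computed scores.

## REFERENCES

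M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

Anonymous. On coreset for LASSO regression problem with sensitivity sampling. Manuscript under review, n.d.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. *IEEE Trans. Inf. Theory*, 2013.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

R. Chhaya, A. Dasgupta, and S. Shit. On coresets for regularized regression. *ICML*, 2020.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 2012.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

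S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.

R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020. arXiv:1901.06731.

L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, and D. P. Woodruff. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*, 2015.

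V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

V. Reis and T. Rothvoss. Vector balancing in Lebesgue spaces. *Random Structures Algorithms*, 2023. Numbering follows arXiv:2007.05634.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.

M. Talagrand. New Gaussian estimates for enlarged balls. *Geom. Funct. Anal.*, 1993.

R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.

## A APPENDIX

### A.1 A Small-Ball Estimate for Curves

We need an elementary weak form of the small-ball estimates of Talagrand (1993).

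**Lemma 8.** *If a polygonal curve $\Gamma$ starts at $0$ and has length $\xi$, then*

$$\gamma\{g:\max_{v\in\Gamma}|g^\top v|\le1\}\ge e^{-42\xi^2}.$$

*Proof.* For an arc with edge vectors $e_i$, let $\phi(g)=\sum_i|g^\top e_i|$. By Minkowski's inequality, $(\mathbb E\phi^2)^{1/2}$ is at most the length of the arc. If $\xi\le1/2$, Markov's inequality gives measure at least $1-\xi^2\ge e^{-2\xi^2}$.

Otherwise, cut $\Gamma$ into $\lceil4\xi\rceil\le6\xi$ arcs of length at most $1/4$. For each arc, the set $\{\phi\le1/2\}$ has measure at least $3/4$. Its initial point $v$ has norm at most $\xi$, so $\{|g^\top v|\le1/2\}$ has measure at least $1/(5\xi)$. The intersection of all these sets lies in the required set. By (T1), its measure is at least $(7\xi)^{-6\xi}\ge e^{-42\xi^2}$. □

### A.2 Proof of Lemma 1

If $m<1$, there are no pairs, and $W=0$ satisfies (ii)–(iv). Assume $m\ge1$. If $\beta=0$, ignore (iv).

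Parametrize $\Gamma_\ell$ at constant speed on $[0,1]$, and let $\psi_{\ell,i}$ be the $L_2[0,1]$ norm of the derivative of its $i$th coordinate. Then $\sum_i\psi_{\ell,i}^2\le1$. Give row $i$ five scores: $\|(U_a)_{i:}\|^2$ for $a=1,\dots,4$, and

$$q_i=\sum_\ell\|(B_\ell)_{i:}\|\,\psi_{\ell,i}.$$

The first four scores have totals $\tau_a$. By Cauchy–Schwarz, $\sum_iq_i\le\beta$.

Start with $W=\operatorname{diag}(w)=I$. Each step will preserve the five weighted totals. Suppose the current size is $N\ge24m$. By Markov's inequality, the support contains a set $P$ of at least $N/2$ rows with

$$w_i\|(U_a)_{i:}\|^2\le10\tau_a/N\quad(a=1,\dots,4),\qquad w_iq_i\le10\beta/N.$$

For $x\in\mathbb R^P$, let $X_x=\operatorname{diag}(w_ix_i)$, with zeros outside $P$. Put $R_a=\|U_a^\top WU_a\|$. We impose three families of symmetric convex constraints on $x$.

*Spectral constraints.* Let

$$\mathcal K_a=\{x:\|U_a^\top X_xU_a\|\le2\sqrt{10\tau_aR_a/N}\}.$$

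We bound its measure by a covering argument in the style of Lovász et al. (1986). By (T3) for the vectors $\sqrt{w_i}(U_a)_{i:}$, the translates of $\mathcal K_a\cap[-1,1]^P$ by $\{0,1\}^P$ cover $[0,1]^P$. This set therefore has volume at least $2^{-|P|}$. The Gaussian density on the cube is at least $(2\pi e)^{-|P|/2}$, so $\gamma(\mathcal K_a)\ge e^{-CN}$.

*Vector constraints.* For $v\in\mathcal N$ and standard Gaussian $g$, the vector $Z=U_1^\top X_gv$ satisfies $\mathbb E\|Z\|^2\le S:=10\tau_1R_2/N$. If $S>0$, diagonalizing its covariance and applying Jensen's inequality gives $\mathbb E\exp(\|Z\|^2/(4S))\le\sqrt2$. Hence the constraint

$$\|U_1^\top X_xv\|^2\le4S\log(4+4|\mathcal N|/m)$$

fails with Gaussian probability at most $\frac12\min\{1,m/|\mathcal N|\}$. The product of the measures of these constraints is at least $e^{-m}$.

*Curve constraints.* For each $\ell$ and each column $j$ of $B_\ell$, require

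$$\max_{v\in\Gamma_\ell}|(B_\ell)_j^\top X_xv|\le\beta/N.$$

This is the event of Lemma 8 for the image of $\Gamma_\ell$ under $v\mapsto(N/\beta)(w_i(B_\ell)_{ij}v_i)_{i\in P}$. By Cauchy–Schwarz, the squared lengths of all these images sum to at most

$$\frac{N^2}{\beta^2}\sum_{i\in P}w_i^2\sum_\ell\|(B_\ell)_{i:}\|^2\psi_{\ell,i}^2\le\frac{N^2}{\beta^2}\sum_{i\in P}w_i^2q_i^2\le100N.$$

The product of their measures is therefore at least $e^{-CN}$.

*The step.* By (T1), the intersection $\mathcal K$ of all the constraints has measure at least $e^{-C|P|}$. Preserving the five totals and imposing $u^\top X_xz=0$ for the pairs takes at most $m+5\le|P|/2$ linear equations. Apply (T2) to their solution space. After replacing $x$ by $-x$ if needed, at least $N/16$ coordinates equal $-1$. Replace $W$ by $W+X_x$, a weighting of size at most $15N/16$. Repeat until the size is below $24m$.

*Summing the errors.* Property (i) holds throughout. The sizes decrease geometrically, so over all steps $\sum N^{-1/2}\le Cm^{-1/2}$ and $\sum N^{-1}\le C/m$. The second sum gives (iv).

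Let $e_a$ be the largest value of $\|U_a^\top(W-I)U_a\|$ during the process. Since $R_a\le1+e_a$, we have $e_a\le C\sqrt{(1+e_a)\tau_a/m}$, which gives (ii). In particular, $R_2\le C(1+\tau_2/m)$ at every step. Summing the norms in the vector constraints now gives (iii). □

## B OMITTED PROOFS OF APPROXIMATION ERROR ANALYSIS

### B.1 Bounding the Length of the Path

*Proof of Lemma 2.* By (2) with $E=0$, both $F^\Omega_\nu(x')-F^\Omega_\nu(x)$ and $F^\Omega_\mu(x)-F^\Omega_\mu(x')$ are at least $\|r-r'\|_\Omega^2$. Adding them gives the displayed inequality, and hence monotonicity when $\nu<\mu$. When $\nu=\mu$, the objective values and the weighted residual norms agree, so the $\ell_1$ norms agree too.

The first edge of the polygon has length at most $(\min F^\Omega_{\mu_\ell})^{1/2}$. By Cauchy–Schwarz and telescoping, the remaining edges have total length at most $(\mu_\ell\|x(\mu_\ell)\|_1)^{1/2}$, which obeys the same bound. □

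*Proof of Lemma 3.* Let $0=v^0,v^1,\dots$ be the vertices of the polygon. Then

$$\max_i(v^i_j)^2\le\sum_i|v^i_j-v^{i-1}_j|\,|v^i_j+v^{i-1}_j|.$$

Sum over $j$, and apply Cauchy–Schwarz for each $i$. □

### B.2 Analyzing One Round

We prove Lemma 4 by induction. Property (A) holds at time $0$ by definition. Assume (A) through time $t$, and (B)–(E) for the earlier rounds. By (A), $x_t$ is supported on $J_{\ell,t}$, so $r_t\in V_t$.

**Consequences of the earlier rounds.** For large $C_0$, property (B) gives

$$\tfrac12\|v\|_{\Omega_i}^2\le\|v\|_{\Omega_t}^2\le2\|v\|_{\Omega_i}^2\qquad(i\le t,\ v\in V_i).\tag{5}$$

Evaluating the objective at $x_0$ shows that $\min F^{\Omega_t}_{\mu_\ell}\le2o_\ell^2$. Lemma 2, property (D) and $\Omega_{i+1}\succeq2^{-i-1}I$ then yield

$$\operatorname{len}_{\Omega_t}(r_t)\le3o_\ell,\qquad\|r_t-r_0\|\le\sum_{i<t}3\cdot2^{(i+1)/2}\zeta_i\le C\alpha\theta o_\ell\le\theta o_\ell.\tag{6}$$

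By (E), $|J_{\ell,t}|\le260\mu_\ell^{-2}$ on sparse scales. With (3), this gives

$$\sum_\ell|J_{\ell,t}|\le800kL,\qquad\dim V_t\le400k.\tag{7}$$

Let $\kappa_t=2^{-t}\sum_i\|u_i\|^2$, where $(u_i)$ is any $\Omega_t$-orthonormal basis of $V_t$. This is the trace of the form $2^{-t}\|\cdot\|^2$ relative to $\|\cdot\|_{\Omega_t}^2$ on $V_t$.

In passing from round $i$ to round $i+1$, the first form is halved. By (B), the second form keeps at least $5/6$ of its value on $V_i$. Each new basis vector contributes at most $1$, by (4). Hence (E) and (3) give $\kappa_{i+1}\le0.6\kappa_i+\frac43k2^{-i/2}$. Since $\kappa_0=\dim V_0$,

$$\kappa_t\le400k\,2^{-t/2}.\tag{8}$$

The analogous trace on the fixed space $Y$ is at most $s2^{-t/2}$. Below we use (5)–(8) only with their explicit numerical constants, so no constant grows during the induction.

**Inputs to Lemma 1.**

*Matrices.* Let $U_1$ and $U_4$ be $2^{-t/2}$ times $\Omega_t$-orthonormal bases of $V_t$ and $Y$. Let $U_2$ be a Euclidean orthonormal basis of $V_t$, and let $U_3=A$. All four have norm at most $1$, and $\tau_1=\kappa_t$.

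*Pairs.* Put $M=\lfloor m_t/(800kL)\rfloor$. On each scale, choose $M$ *anchors* that divide the polygon of $r_0$ into $M+1$ arcs of equal Euclidean length. The anchors lie in $V_0$. Use the pairs $(A_j,z)$ with $j\in J_{\ell,t}$ and $z$ an anchor of scale $\ell$. By (7), there are at most $m_t$ pairs.

Each $r_0(\mu)$ is within $2o_\ell/(M+1)$ of a point $z(\mu)$ that is either an anchor or $0$. By (6),

$$\|r_t(\mu)-z(\mu)\|\le C\theta\rho^{-t}o_\ell.\tag{9}$$

*Finite set.* By (6), we can select at most $4\cdot2^{t/2}/\theta$ points of $\mathcal G_\ell$ so that every $\mu\in\mathcal G_\ell$ has a selected point $\nu$ with

$$\|r_t(\mu)-r_t(\nu)\|_{\Omega_t}\le2^{-t/2}\theta o_\ell.\tag{10}$$

Let $\mathcal N$ consist of the nonzero vectors $r_t(\nu)-z(\nu)\in V_t$, over all scales and selected points, scaled to Euclidean norm $1$. Then $|\mathcal N|\le24\cdot2^{t/2}m$.

*Curves.* For sparse $\ell$, let $\Pi_\ell$ be the $\Omega_t$-orthogonal projection onto $\operatorname{span}\{A_j:j\in J_{\ell,t}\}$. Set

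$$B_\ell=2^{-t/2}\mu_\ell^{-1}\,[A,\ (I-\Pi_\ell)A],$$

and let $\Gamma_\ell$ be the polygon of $2^{-t/2}r_t/3$. Its Euclidean length is at most $1$, by (4) and (6).

**Proof of (B) and the norm bound.** Every $u\in V_t$ has the form $2^{t/2}U_1y$ with $\|y\|=\|u\|_{\Omega_t}$. Since $\kappa_t/m_t\le400\alpha^22^{-0.49t}$, Lemma 1(ii) gives (B) on $V_t$. The argument on $Y$ is the same.

Applied to $U_3$, Lemma 1(ii) gives $\|A^\top W_iA\|\le C\rho^{-i}(1+f^2/m)$ for $i\le t$. Summing in (4) proves the bound $\Phi$ through time $t+1$. We also have

$$\Phi\theta\le C.\tag{11}$$

Indeed, if $L=1$, then $f^2\theta/m=f^2k/m^2\le1$. If $L>1$, then $f^2\le d=k\le m$. In both cases $\theta\le1$.

**Proof of (C).** Let $u\in\operatorname{span}\{A_j:j\in J_{\ell,t}\}$, and choose $\nu$ as in (10). Write

$$r_t(\mu)=z(\nu)+v+\big(r_t(\mu)-r_t(\nu)\big),\qquad v=r_t(\nu)-z(\nu).$$

The first term contributes nothing to $u^\top E_tr_t(\mu)$, by Lemma 1(i). For the second, Lemma 1(iii) and (9) give

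$$\|U_1^\top(W_t-I)v\|\le C\alpha\,2^{-0.24t}\sqrt{1+t}\;\theta\rho^{-t}o_\ell\le C\alpha\theta\,2^{-t/5}o_\ell.$$

Multiplying by $2^{-t/2}\|u\|_{\Omega_t}$ bounds $|u^\top E_tv|$. The third term is bounded by (B) and (10). Altogether,

$$|u^\top E_tr_t|\le\zeta_t\|u\|_{\Omega_t}.\tag{12}$$

This proves (C) on dense scales.

On a sparse scale, write $\Pi_\ell=QQ^\top\Omega_t$, where $Q$ has $\Omega_t$-orthonormal columns. These columns extend to such a basis of $V_t$, so $2^{-t}\|Q\|_F^2\le\kappa_t$. Also $\|Q^\top\Omega_tA\|^2\le\Phi$. Thus

$$2^{-t}\|\Pi_\ell A\|_F^2\le\kappa_t\Phi\le C2^{-t/2}(k+f^2).$$

By (3), $\beta\le C2^{-t/4}(f\sqrt k+k)\le C2^{-t/4}m/C_0$. For large $C_0$, Lemma 1(iv) therefore yields

$$\|A^\top E_tr_t\|_\infty\le\sigma_t\mu_\ell,\qquad\|((I-\Pi_\ell)A)^\top E_tr_t\|_\infty\le\sigma_t\mu_\ell.\tag{13}$$

Split $Ah=\Pi_\ell Ah+(I-\Pi_\ell)Ah$. Apply (12) to the first part and (13) to the second. The columns of $(I-\Pi_\ell)A$ indexed by $J_{\ell,t}$ vanish, so (C) follows.

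**Proof of (D).** Put $h=x_{t+1}-x_t$. By (2), (A) and (C),

$$0\ge\|Ah\|_{\Omega_{t+1}}^2-2\zeta_t\|Ah\|_{\Omega_t}+\big(\tfrac12-2\sigma_t\big)\mu\sum_{j\notin J_{\ell,t}}|h_j|.$$

Since $\Omega_t\preceq2\Omega_{t+1}$, we obtain $\|Ah\|_{\Omega_{t+1}}\le2\sqrt2\,\zeta_t\le3\zeta_t$.

**Proof of (E).** Property (B) extends (5), and hence the length bound in (6), to time $t+1$. The function $A^\top\Omega_{t+1}(r_{t+1}-r_t)$ on $\mathcal G_\ell$ therefore has length at most $(3+3\sqrt2)\sqrt\Phi$. By (D), its norm is at most $3\sqrt\Phi\,\zeta_t$. By Lemma 3 and (11), the number of added features is at most

$$\frac{C\Phi\zeta_t}{\sigma_t^2\mu_\ell^2}\le C\alpha\,2^{-0.68t}\mu_\ell^{-2}\le2^{-t/2}\mu_\ell^{-2}.$$

**Proof of (A) at time $t+1$.** We have

$$c_{t+1}-c_t=2A^\top E_tr_t+2A^\top\Omega_{t+1}(r_{t+1}-r_t).\tag{14}$$

For $j\notin J_{\ell,t+1}$, (13) and the update rule bound coordinate $j$ of this vector by $4\sigma_t\mu_\ell=\frac14(\rho^t-\rho^{t+1})\mu_\ell$. This completes the induction. □

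### B.3 Proof of Theorem 5

If $b=0$, every minimizer is $0$, and Lemma 1(ii) gives (a). Assume $b\ne0$. Steps 1–3 prove (a) and (b) when $m\ge kL$. Step 4 treats $m<kL$. When $m\ge C_0k^2$, we use the weighting of Step 5 instead.

**Step 1: the subspace.** Run Algorithm 1. Multiplying the estimates in (B) over all rounds gives (a).

**Step 2: grid points.** Fix $\nu\in\mathcal G_\ell$ and a round $T$. Put

$$h=x_T-x_0,\qquad\zeta=\alpha\theta o_\ell,\qquad D=\nu\|x_T\|_1-c_0^\top x_T.$$

By (2), $F_\nu(x_T)-\mathrm{OPT}_\nu=\|Ah\|^2+D$. By (6), $\|Ah\|\le C\zeta$.

Since $r_{t+1}-r_t\in V_{t+1}$, (5) and (D) give $\|Ah\|_{\Omega_T}\le C\zeta$. For $t\le T$, (4) shows that $\Omega_t\preceq I+\Omega_T$. Hence $\|Ah\|_{\Omega_t}\le C\zeta$ as well.

The optimality conditions give $c_T^\top x_T=\nu\|x_T\|_1$ and $c_T^\top x_0\le\nu\|x_0\|_1=c_0^\top x_0$. It follows that $D\le(c_T-c_0)^\top h$. Sum (14) over $t<T$, and apply (C) and (D):

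$$D\le C\zeta\sum_t\zeta_t+2\Big(\sum_t\sigma_t\Big)\nu\sum_{j\notin J_{\ell,0}}|h_j|\le C\zeta^2+\frac\nu8\sum_{j\notin J_{\ell,0}}|h_j|.$$

By the definition of $J_{\ell,0}$, we also have $D\ge\frac34\nu\sum_{j\notin J_{\ell,0}}|h_j|$. Therefore $D\le C\zeta^2$.

In particular, the sequence $x_T$ is bounded. Let $\bar x$ be a limit point, with residual $\bar r$, and let $J_\ell=\bigcup_tJ_{\ell,t}$. The optimality conditions pass to the limit, so $\bar x$ minimizes $F^W_\nu$, and

$$F_\nu(\bar x)\le(1+C\alpha^2\theta^2)\mathrm{OPT}_\nu\le2\,\mathrm{OPT}_\nu,\qquad|2A_j^\top W\bar r|\le\mu_\ell/2\quad(j\notin J_\ell).\tag{15}$$

**Step 3: all penalties and all minimizers.** Let $\mu\in[\mu_\ell,2\mu_\ell]$, and let $\tilde x$ be any minimizer of $F^W_\mu$, with residual $\tilde r$. Choose $\nu\in\mathcal G_\ell$ with $\nu\le\mu\le(1+m^{-6})\nu$. Lemma 2 and (15) give

$$\|\tilde x\|_1\le\|\bar x\|_1,\qquad\|\tilde r-\bar r\|_W^2\le m^{-6}\mathrm{OPT}_\nu.$$

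We have $\Phi\le Cm$, and $\mu_\ell\ge m^{-1/2}$ on a sparse scale. There,

$$\|2A^\top W(\tilde r-\bar r)\|_\infty\le2\sqrt\Phi\,m^{-3}<\mu_\ell/2.$$

With (15), this shows that $\tilde x$ is supported on $J_\ell$. On a dense scale, $J_\ell=[d]$.

Let $t_1$ be the least integer with $2^{t_1}>k^2$. By (E), no feature is added from round $t_1$ on, so $\tilde r-\bar r\in V_{t_1}$. On this space, (4) and (5) give $\|v\|^2\le4k^2\|v\|_W^2$. Hence $\|\tilde r-\bar r\|\le2km^{-3}\mathrm{OPT}_\nu^{1/2}$, and

$$F_\mu(\tilde x)\le(1+Ck/m^3)F_\nu(\bar x)\le(1+C\alpha^2\theta^2)\mathrm{OPT}_\mu.$$

Here we used $\alpha^2\theta^2=k^3L^2/m^3\ge k/m^3$ and $\mathrm{OPT}_\nu\le\mathrm{OPT}_\mu$.

On the top scale, $\mu_{\ell_*}\ge8$. The set $J_{\ell_*,0}$ is then empty, and by (E) it stays empty. By Lemma 2, the only minimizer of $F^W_\mu$ for $\mu\ge\mu_{\ell_*}$ is $0$, which also minimizes $F_\mu$. This proves (b).

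**Step 4: the case $m<kL$.** Here $L>1$, so $k=d$. We use the standard perturbation argument (compare Pilanci & Wainwright, 2015). Apply Lemma 1(ii) once, to orthonormal bases of $Y$ and of the column space of $[A\ b]$. This gives (a).

Let $x$ minimize $F_\mu$, with residual $r$ and correlation vector $c$, and let $\tilde x=x+h$ minimize $F^W_\mu$. With $D=\mu\|\tilde x\|_1-c^\top\tilde x\ge0$, identity (2) gives

$$0\ge\tfrac12\|Ah\|^2-C\alpha\|r\|\|Ah\|+D.$$

Thus $F_\mu(\tilde x)-\mathrm{OPT}_\mu=\|Ah\|^2+D\le C\alpha^2\mathrm{OPT}_\mu$.

**Step 5: the case $m\ge C_0k^2$.** Apply Lemma 1 once, with the following inputs:

- all pairs from a basis of $V_0$, which has dimension at most $400k$;
- the matrix $A$ and an orthonormal basis of $Y$;
- $B_\ell=A/\mu_\ell$ and the polygon of $r_0/2$, for each sparse $\ell$.

Then (a) holds, $\|A^\top WA\|\le\Phi$, and $\beta\le2f\sqrt k$. At a point $\nu\in\mathcal G_\ell$, we get $2A_j^\top Wr_0=c_{0,j}$ for $j\in J_{\ell,0}$, and $|2A_j^\top Wr_0|\le\mu_\ell/2$ otherwise. So $x_0$ minimizes both $F^W_\nu$ and $F_\nu$.

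The support argument of Step 3 now applies to both $W$ and $I$. For $\mu\in[\mu_\ell,2\mu_\ell]$, every minimizer of either objective is supported on $J_{\ell,0}$. The two objectives agree on such vectors, so they have the same minimizers. Above the top scale, both have only the minimizer $0$. This proves (c).

**Running time.** There are $O(m^6\log(2/\lambda))$ grid points and $O(\log m)$ rounds. Each round solves one convex quadratic program per grid point and makes $O(\log n)$ calls to (T2). Each convex set is defined by polynomially many linear, Euclidean-norm and spectral-norm constraints, so it has a polynomial-time separation oracle. The outcome of each call can be checked, and the call repeated if it fails. □

### B.4 Omitted Proofs of Lower Bound for Coreset Size

We give one instance for each term of Theorem 7. The larger term is at least half of the sum.

#### The term $\sqrt{dk}$

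Let $K=\lfloor\min\{d/5,(20\lambda)^{-2}\}\rfloor$ and $q=\lfloor d/K\rfloor-1\ge4$. Put $u=\mathbf 1/\sqrt q\in\mathbb R^q$. Take $K$ disjoint blocks, each with matrix $\frac12[u,\ I_q]$ and target $u/\sqrt K$, and pad with zero columns. Then $\|A\|\le1$ and $\|b\|=1$. Fitting each block by its first column shows that $\mathrm{OPT}_\lambda\le2\lambda\sqrt K\le1/10$.

Suppose $W$ keeps fewer than $\sqrt q$ rows of a block. A nonzero coefficient $\xi$ on the first column can be replaced by adding $\xi/\sqrt q$ to the identity coefficients of the kept rows. This preserves the weighted fit and strictly lowers the $\ell_1$ norm. So every minimizer has $\xi=0$. The identity coefficients of the discarded rows also vanish.

Such a block therefore contributes at least $(1-q^{-1/2})/K\ge1/(2K)$ to the true objective. If $W$ has fewer than $K\sqrt q/2$ rows, at least half of the blocks are of this kind. The true objective is then at least $1/4>2\,\mathrm{OPT}_\lambda$. Finally, $K\sqrt q=\Omega(\sqrt{dk})$.

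#### The accuracy term

We build a residual path that visits $T$ orthogonal directions. We then add $K$ features, each of which needs about $T$ rows to remain accurate along that path.

**A gadget.** Fix $p\ge1$, and put

$$g(z)=(z,\,1-z^2/2),\qquad z_t=0.8+\frac t{10p},\qquad\omega=\frac1{30p}.$$

In $\mathbb R^2\oplus\mathbb R^p$, take the target $y=((1,1),0)$. Let $G$ have the columns $(g(0),0)$, $(g(0.8),0)$ and $(g(z_t),\omega e_t)$ for $t\in[p]$. Then $\|G\|^2\le6p$. Call the $\mathbb R^p$ component of a residual its *tail*. We check the optimality conditions at three kinds of penalty $\nu$.

1. Let $\nu\ge3$. Since $0<g(z)^\top(1,1)\le3/2$ on $[0,1]$, zero is optimal. The tail is $0$.

2. Let $\nu\le0.4$. Give the first two columns the positive coefficients $0.15-0.33\nu$ and $1.25-0.25\nu$. The residual is $(\frac\nu2(0.4,1),0)$. The column with parameter $z$ has correlation $\nu(1+0.4z-z^2/2)$. This equals $\nu$ at $z=0$ and $z=0.8$, and lies in $(0,\nu)$ for the other columns. The solution is optimal, and its tail is $0$.

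3. Let $z=z_t$, $a_t=2(1-z)/z^3$ and $a'=1/z-a_t$. Then $a_t\in[0.25,0.79]$, $a'\in[0.3,1]$, and
$$(1,1)=a_tg(z)+a'(z,1).$$
Give the column with parameter $z_t$ the coefficient $a_t$, and all other columns the coefficient $0$. The correlation of this column is
$$\nu_t=a'(2+z^2)-2a_t\omega^2\in[\tfrac12,3].$$
A column with another parameter $z'$ has correlation $a'(2+z^2-(z-z')^2)>0$. This is at most $\nu_t$, because $a'(z-z')^2\ge0.003/p^2\ge2a_t\omega^2$. So the solution is optimal at $\nu_t$, and its tail is $-a_t\omega e_t$.

The first two columns fit $y$ exactly with $\ell_1$ norm $1.4$. Hence the optimal value is always at most $2\min\{1,\nu\}$.

**The instance.** Let $K=\lfloor k/256\rfloor$ and $L'=\lfloor1+(L-1)/3\rfloor\ge L/4$. Suppose that positive integers $\Lambda,p$ satisfy

$$\Lambda\le L',\qquad T:=\Lambda p\le K,\qquad\Lambda p^3\epsilon\le c_1,\tag{16}$$

where $c_1>0$ is a small absolute constant. Take the orthogonal direct sum of the gadgets $(4^{-\ell}G/\sqrt K,\ 2^{-\ell}y)$ for $\ell\in[\Lambda]$. At penalty $\mu$, gadget $\ell$ behaves as the original at $\nu=8^\ell\sqrt K\mu$, with its residual scaled by $2^{-\ell}$ and its objective by $4^{-\ell}$. The tails together form a vector in $\mathbb R^T$.

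Give the planar coordinates their own $2\Lambda$ rows. For the tails, create $K$ blocks of $T+1$ rows. Let $H\in\mathbb R^{(T+1)\times T}$ have orthonormal columns orthogonal to $\mathbf 1$, and represent a tail $v$ by $Hv/\sqrt K$ in every block. This map is an isometry.

Add $K$ *probe* columns $P_i$, equal to $\mathbf 1/\sqrt{T+1}$ on block $i$ and zero elsewhere. Add $\sum_iP_i/(2\sqrt K)$ to the target. The probes are orthonormal and orthogonal to the gadgets. Thus $\|A\|\le1$ and $\|b\|^2\le\frac23+\frac14$. There are at most $K+3T\le d$ columns, and we pad with zero columns.

Use the $T+1$ test penalties

$$\mu_{\ell,t}=\frac{8^{-\ell}\nu_t}{\sqrt K},\qquad\mu_*=\frac1{2\sqrt K}.$$

They lie in $[\lambda,\mu_*]$, since $\mu_{\ell,t}\ge8^{1-\Lambda}/\sqrt k\ge2^{1-L}/\sqrt k=\lambda$. At $\mu_{\ell,t}$, every gadget other than $\ell$ is in case 1 or case 2. At $\mu_*$, all gadgets are in case 1. The optimal tail $v(\mu)$ therefore satisfies

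$$v(\mu_{\ell,t})=-2^{-\ell}a_t\omega\,e_{\ell,t},\qquad v(\mu_*)=0.$$

At each test penalty, the optimal probe coefficients equal $\frac1{2\sqrt K}-\frac\mu2\ge\frac1{4\sqrt K}$. Adding the costs of the probes and the gadgets gives

$$\mathrm{OPT}_{\mu_{\ell,t}}\le\tfrac32\,8^{-\ell}+\sum_{j\ge1}2\cdot4^{-j}\min\{1,3\cdot8^{j-\ell}\}\le10\cdot4^{-\ell}.\tag{17}$$

**Constraints on a coreset.** Let $W$ be an $(\epsilon,\lambda)$-path coreset. At each test penalty, fix a minimizer of $F^W_\mu$. Let $\tilde v(\mu)$ be its tail, and let $\delta_i(\mu)$ be its $i$th probe coefficient minus the optimal one. By (2) and orthogonality,

$$\|\tilde v(\mu)-v(\mu)\|^2+\sum_i\delta_i(\mu)^2\le\epsilon\,\mathrm{OPT}_\mu\le\epsilon.\tag{18}$$

Call a block *good* if its probe coefficient is positive at every test penalty. A nonpositive coefficient forces $\delta_i^2\ge1/(16K)$. So at most $16K\epsilon(T+1)\le K/2$ blocks fail to be good.

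A good block has positive total weight. Let $\pi_i$ be its weight vector normalized to sum to $1$, and put $y_i=\sqrt{T+1}\,H^\top\pi_i$. The residual on this block is $H\tilde v/\sqrt K+(\mu/2-\delta_i)P_i$. The weighted correlation of $P_i$ equals $\mu$, which rearranges to

$$\delta_i(\mu)=y_i^\top\tilde v(\mu)/\sqrt K+\xi_i\mu,\tag{19}$$

where $\xi_i$ does not depend on $\mu$. Moreover, $\|y_i\|^2=(T+1)\|\pi_i\|^2-1$. Hence $\|y_i\|\ge1$ whenever the block keeps at most $(T+1)/2$ rows.

**Counting rows.** For a function $\phi$ of the penalty, define

$$\mathcal D_{\ell,t}\phi=-\frac{2^\ell}{a_t\omega}\Big(\phi(\mu_{\ell,t})-\frac{\mu_{\ell,t}}{\mu_*}\phi(\mu_*)\Big).$$

This operation annihilates the last term of (19), and $\mathcal D_{\ell,t}v=e_{\ell,t}$. We have $1/(a_t\omega)\le120p$ and $\mu_{\ell,t}/\mu_*\le2\cdot2^{-\ell}$. By (17) and (18), the vector $\mathcal D_{\ell,t}(\tilde v-v,\delta)$ has norm at most $Cp\sqrt\epsilon$.

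Let $M$ be the $T\times T$ matrix with rows $\mathcal D_{\ell,t}\tilde v$. Summing the squared norms over $(\ell,t)$ and using (19), we obtain

$$\|M-I\|_F^2+\frac1K\sum_{i\text{ good}}\|My_i\|^2\le CTp^2\epsilon\le\frac1{20}$$

for small $c_1$. Thus $\|My_i\|\ge\|y_i\|/2$, and $\sum_{i\text{ good}}\|y_i\|^2\le K/5$. At least $K/2-K/5$ blocks must therefore keep more than $(T+1)/2$ rows. The size of $W$ is at least $KT/8$.

**Choosing the parameters.** Let $T_0=c\min\{k,\epsilon^{-1},(L^2/\epsilon)^{1/3}\}$ for a small constant $c>0$. If $T_0<1$, the accuracy term is $O(k)$, which the bound $\Omega(\sqrt{dk})$ already covers.

Otherwise, take $\Lambda=\min\{L',\lfloor T_0\rfloor\}$ and $p=\lfloor T_0/\Lambda\rfloor$. Then $T_0/2\le T\le T_0\le K$, and

$$\Lambda p^3\epsilon\le\frac{\epsilon T_0^3}{\Lambda^2}\le\max\Big\{\frac{16\epsilon T_0^3}{L^2},\,4\epsilon T_0\Big\}\le16c.$$

So (16) holds for small $c$, and every path coreset has size $\Omega(kT_0)$. This proves Theorem 7. □
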